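# The Limits of Linear Link Functions in Importance Sampling for Markov Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuh, Jia, and Kou replace the eigenfunction in the exponential tilting of a Markov random walk by a link function obtained from a Poisson equation. They state that the resulting estimator is logarithmically efficient throughout the moderate deviation range. We show that this statement is false, and we study how much of it can be kept for fixed-time events.

Our example is a reversible, uniformly ergodic chain that meets all their assumptions and has marginal density proportional to $e^{-|x|^\beta/\beta}$, $\beta\ge1$. The variance grows exponentially in the horizon $n$ once the tilt exceeds an explicit multiple of $n^{1/2-1/\beta}$ standard deviations, and we compute the best efficiency exponent exactly. For $\beta\le2$ it equals that of plain Monte Carlo. Beyond the threshold, no link spanned by finitely many fixed functions of linear growth is logarithmically efficient for this chain.

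Conversely, consider stationary walks whose regeneration times have exponential tails. If the increments and the Poisson solution have tails of order $\beta>2$, efficiency holds for deviations $o(n^{1/2-1/\beta})$. Under an exponential moment condition, a clipped link is efficient in the whole range.

## 1. Introduction

Exponential tilting is the standard way to simulate a tail probability of a Markov random walk. It requires the principal eigenfunction of a tilted kernel, which is seldom available on a general state space. Building on Fuh and Hu (2007), Fuh, Jia, and Kou (2023), henceforth FJK, linearize the logarithm of the eigenfunction in the tilting parameter. The resulting *Poisson link* needs only one Poisson equation, and the variance is convex in the parameters.

FJK justify this link in two steps. Their Theorem 2 gives its optimality in the local asymptotic normal (LAN) limit. Their Theorem 3 asserts logarithmic efficiency for events lying $\ell$ standard deviations above the mean, whenever $\ell\to\infty$ and $\ell=o(\sqrt n)$.

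We ask how far into the tail a linearized link can be trusted, and whether a richer linear family can go further.

**Motivation and Our Contribution.** The LAN criterion concerns the second moment of a limit law, whereas efficiency concerns the limit of second moments. We separate the two with a chain that, at each step, either changes sign or draws a fresh value. Its eigenfunction is explicit, and classical tilting is logarithmically efficient for it. There are three contributions.

First, we find the exact efficiency exponent of the optimally tuned Poisson link for this chain (Theorem 1). With standard normal marginals, the exponent is that of plain Monte Carlo, however slowly $\ell$ grows. This disproves Theorem 3 of FJK. The failure also reaches the probabilities that the method was designed for. At any fixed limiting probability below $0.0019$, the variance at the LAN-optimal parameter grows exponentially in $n$.

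Second, the same threshold binds every link spanned by finitely many fixed functions of linear growth (Theorem 2). With Laplace marginals, integrability can replace the growth condition, and every Taylor polynomial of the exact link fails. FJK (Section 4.1) leave open the problem of finding models that require nonlinear links. This chain is such a model.

Third, we prove general positive results for stationary walks whose regeneration times have exponential tails (Theorem 3). With tails of order $\beta>2$, the Poisson link is efficient for $\ell=o(n^{1/2-1/\beta})$, which matches the order of the threshold in the example. Under exponential moments, clipping the link gives efficiency for all $\ell\to\infty$ with $\ell=o(\sqrt n)$, still without an eigenfunction.

**Comparison to Earlier Negative Results.** For uniformly recurrent chains, Bucklew, Ney, and Sadowsky (1990) show that the eigenfunction tilt is the only efficient homogeneous Markov sampler at a large deviation level. Chan and Lai (2007) extend its optimality to more general chains. These results do not decide the moderate regime, where the tilt tends to zero and the Poisson link is correct to first order.

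The counterexamples of Glasserman and Wang (1997) exploit events that can occur in several ways, whereas our event is a half-line. Andradóttir, Heyman, and Ott (1995) study the degeneration of likelihood ratios along long paths. Li et al. (2026) discuss Gaussian proposals that minimize relative entropy but have infinite variance.

The idea that an undersampled cycle can ruin the variance is known from reliability simulation; see Juneja and Shahabuddin (2001). We use that idea. What we add is that it can defeat a vanishing, first-order optimal tilt, together with the exact scale at which it does so.

**Comparison to Moderate Deviation Importance Sampling.** Dupuis and Johnson (2017) construct moderate deviation schemes for stochastic recursions. Morse and Spiliopoulos (2020) do so for slow-fast diffusions, using Poisson equations under growth conditions on the coefficients. Those papers give sufficient conditions for their own models. Our example shows that, for Markov random walks, uniform ergodicity and light marginal tails are not enough.

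## 2. Basic Setting and Review of the Poisson Link

### 2.1. Markov random walks and link functions

Let $\{X_i\}$ be a Harris recurrent chain with kernel $p$, started from its stationary law $\pi$. Given the chain, the real increments $Y_i$ are independent, with a law determined by $(X_{i-1},X_i)$. Assume $\mathbb EY_1=0$, and put $S_n=\sum_{i\le n}Y_i$.

For a link function $k(x,x',\eta)$, define
$$\psi(x,x',\theta)=\log\mathbb E[e^{\theta Y_1}\mid X_0=x,X_1=x'],\qquad \phi(x,\eta)=\log\mathbb E_xe^{k(x,X_1,\eta)}.$$
Parameters always range over values for which these are finite. The duo-exponential sampler of FJK has the following density with respect to $\mathbb P$:
$$L_n=\exp\sum_{i=1}^n\big\{\theta Y_i-\psi(X_{i-1},X_i,\theta)+k(X_{i-1},X_i,\eta)-\phi(X_{i-1},\eta)\big\}.$$

Let $g$ solve the Poisson equation $g(x)-\mathbb E_xg(X_1)=\mathbb E_xY_1$. The Poisson link is
$$k(x,x',\eta)=\eta\tilde k(x,x'),\qquad \tilde k(x,x')=\mathbb E[Y_1\mid X_0=x,X_1=x']+g(x').$$
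We assume that $\sigma^2=\mathbb E(Y_1+g(X_1)-g(X_0))^2$ is positive and finite.

### 2.2. Efficiency criterion

Put
$$\bar S_n=\frac{S_n}{\sigma\sqrt n},\qquad A_n=\{\bar S_n>\ell\},\qquad \theta_n=\frac{\ell}{\sigma\sqrt n}.$$
The estimator of $\mathbb P(A_n)$ has second moment $G_n=\mathbb E[\mathbf 1_{A_n}L_n^{-1}]$.

**Definition 1.** A sequence $\ell=\ell_n$ is *moderate* if $\ell\to\infty$ and $\ell=o(\sqrt n)$. Along such a sequence, a sampler is *logarithmically efficient* if $G_n\le e^{-(1-o(1))\ell^2}$.

This property implies Definition 5 of FJK. The two are equivalent when $\log\mathbb P(A_n)\sim-\ell^2/2$, which holds in our example.

## 3. An Example and Its Efficiency Threshold

### 3.1. The flip chain

Let $\mu$ be a symmetric, atomless law on $\mathbb R$ with unbounded support and variance $v$. Assume that the domain of its moment generating function $m$ is an open interval around zero. The *flip chain* is
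$$p(x,\cdot)=\tfrac12\delta_{-x}+\tfrac12\mu,\qquad X_0\sim\mu,\qquad Y_i=X_i.$$
We call its two moves *flips* and *refreshes*. The chain is reversible and uniformly ergodic. Its additive part is degenerate, as in three of the four main examples of FJK, so $\theta$ has no effect on $L_n$.

**Proposition 1.** *The flip chain has the following properties.*

*(i) $g(x)=-x/3$, $\tilde k(x,x')=2x'/3$, and $\sigma^2=v/3$.*

*(ii) The equation $\mathbb E_x[e^{\alpha Y_1}r(X_1,\alpha)]=\lambda(\alpha)r(x,\alpha)$ is solved by*
$$\lambda(\alpha)=\frac{m(\alpha)+\sqrt{m(\alpha)^2+8}}4,\qquad r(x,\alpha)=1+\frac{e^{-\alpha x}}{2\lambda(\alpha)}.$$
*Assumptions EC.1–EC.6 of FJK hold. These include all the assumptions of their Theorems 2 and 3.*

*(iii) $\bar S_n$ is asymptotically standard normal. For moderate $\ell$ and every $\varepsilon>0$,*
$$\log\mathbb P(A_n)\sim\log\mathbb P\big(\ell<\bar S_n<(1+\varepsilon)\ell\big)\sim-\ell^2/2.\tag{1}$$

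*(iv) Classical exponential tilting is logarithmically efficient along every moderate sequence.*

All proofs are in the E-Companion. The next lemma is the source of our lower bounds.

**Lemma 1.** *Suppose $0\le\ell=o(\sqrt n)$, and let $N$ be the largest even integer below $n-\ell\sigma\sqrt n$. For any link on the flip chain, let $q(x)$ be the sampler's probability of a flip from $x$. Then*
$$G_n\ge e^{-o(n)}\int\big(16\,q(x)q(-x)\big)^{-N/2}\mu(\mathrm dx),$$
*where the $o(n)$ term does not depend on the link.*

The cycle $x\to-x\to x$ leaves the walk unchanged. Classical tilting gives this cycle probability $1/(4\lambda^2)$ for every $x$. A link linear in $x'$ gives it a probability that tends to zero as $|x|\to\infty$.

### 3.2. The exact efficiency of the Poisson link

Take $\mu=\mu_\beta$, with density proportional to $e^{-|x|^\beta/\beta}$, where $\beta\ge1$. Define
$$J(s)=\log\Big(\tfrac12\cosh\tfrac s2\Big),\qquad K=\sup_{s>0}\frac{\beta J(s)}{s^\beta}\in(0,\infty),$$
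$$c_\beta=\frac{\sqrt{3v}}{2K^{1/\beta}},\qquad t_n^*=c_\beta\,n^{1/2-1/\beta}.$$
We measure the tilt in standard deviations by $t=\eta\sigma\sqrt n$, and write $G_n(t)$ for the second moment under the Poisson link.

**Theorem 1.** *Consider the flip chain with law $\mu_\beta$, $\beta\ge1$.*

*(i) Let $0\le\ell=o(\sqrt n)$ and $\varepsilon>0$. There is $c>0$ such that, for large $n$,*
$$G_n(t)\ge e^{cn}\quad\text{whenever }|t|\ge(1+\varepsilon)t_n^*.$$

*(ii) If $\ell$ is moderate and $t_n^*/\ell\to w\in[0,\infty]$, then*
$$\lim_{n\to\infty}\frac{\log\inf_tG_n(t)}{\log\mathbb P(A_n)}=2-(1-w)_+^2.$$

*(iii) If $\ell\ge0$ is fixed, then*
$$\lim_{n\to\infty}\inf_tG_n(t)=\begin{cases}\Phi(-\ell),&1\le\beta<2,\\[2pt] \min_{0\le t\le c_2}e^{t^2}\Phi(-\ell-t),&\beta=2.\end{cases}$$

In part (ii), the value $2$ means logarithmic efficiency, and the value $1$ is that of plain Monte Carlo. For $\beta\le2$ we always have $w=0$, so the exponent is $1$. For $\beta<2$, part (iii) says that the best variance reduction ratio at a fixed level tends to one.

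In the Gaussian case, evaluating $J$ at $s=5.5$ gives $c_2<2.88$. The LAN criterion minimizes $e^{t^2}\Phi(-\ell-t)$ without a constraint. The normal hazard rate exceeds its argument, so the logarithmic derivative of this function is less than $t-\ell$. The minimizer therefore exceeds $\ell$, and part (i) applies to it for every fixed $\ell\ge2.88$.

The proof of Theorem 3 in FJK first bounds the variance of the eigenfunction tilt. It then transfers the bound to the Poisson link by LAN optimality. This transfer is the step that fails, because convergence in distribution gives no upper bound on second moments.

Lighter marginal tails do not restore the full range.

**Corollary 1.** *For every law $\mu$ as in Section 3.1, there is a moderate sequence along which $\inf_tG_n(t)=\mathbb P(A_n)^{1+o(1)}$.*

## 4. Choice of Link Functions

### 4.1. A lower bound for links of finite rank

A link has *finite rank* if
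$$k(x,x',\eta)=\sum_{j=1}^Ma_j(\eta)\,b_j(x,x'),$$
where $M$ and the real-valued measurable functions $b_j$ do not depend on $n$. The coefficients are arbitrary. This class contains every fixed link linear in $\eta$, which is the class for which FJK prove convexity.

**Theorem 2.** *Consider the flip chain with law $\mu_\beta$, a moderate sequence $\ell$, and a link of finite rank. Suppose that either*

*(i) $|b_j(x,x')|\le C(1+|x|+|x'|)$ for all $j$, and $\liminf\ell/t_n^*>1$; or*

*(ii) $\beta=1$, and every $b_j(x,\cdot)$ is $\mu_1$-integrable.*

*Then no sequence of parameters is logarithmically efficient.*

Linear growth is part of Assumption EC.1 of FJK. When $\beta\le2$, part (i) covers every moderate sequence.

Part (ii) covers the links $\eta^\top B(x)x'$ for any measurable $B$. It also covers every Taylor polynomial in $\eta$ of the exact link,
$$\eta x'+\log r(x',\eta)=\log\Big(e^{\eta x'}+\frac1{2\lambda(\eta)}\Big),$$
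although the exact link itself is efficient.

### 4.2. The valid range and a clipped link

We return to the general stationary walk of Section 2.

**Assumption A.** There are a probability measure $\varphi$ and a function $h\ge0$ with $\pi(h)>0$ such that $p(x,\cdot)\ge h(x)\varphi(\cdot)$. The first time $T\ge1$ at which the split chain draws its state from $\varphi$ satisfies $\mathbb P(T\ge j)\le Ce^{-cj}$ for some $C,c>0$.

**Assumption B.** For some $\varepsilon_0,C>0$, we have $\mathbb Ee^{\varepsilon_0|g(X_0)|}<\infty$ and $\mathbb Ee^{\varepsilon_0|S_j|}\le e^{Cj}$ for all $j\ge1$.

For a stationary start, Assumption B follows from the growth and eigenfunction conditions of FJK. Assumption A is additional. The flip chain satisfies both.

**Theorem 3.** *Let Assumption A hold, let $\ell$ be moderate, and take $\theta=\eta=\theta_n$.*

*(i) Suppose that $\mathbb E\exp\{\varepsilon_0(|Y_1|^\beta+|g(X_0)|^\beta)\}<\infty$ for some $\beta>2$ and $\varepsilon_0>0$. If $\ell=o(n^{1/2-1/\beta})$, the Poisson link is logarithmically efficient.*

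*(ii) Under Assumption B, the clipped link*
$$k(x,x',\eta)=\eta\,\max\big\{-\theta_n^{-1/2},\,\min\{\tilde k(x,x'),\theta_n^{-1/2}\}\big\}$$
*is logarithmically efficient.*

By Theorem 1(ii), the order $n^{1/2-1/\beta}$ in part (i) cannot be increased.

For each $n$, the clipped link is linear in $\eta$, so the convex parameter search of FJK still applies. It avoids Theorem 2 because its basis function changes with $n$. Unlike the truncation of importance weights (Ionides 2008), clipping the link introduces no bias.

## 5. Some Remarks

Our results concern fixed-time events and a stationary start. We do not treat first-passage events, and we do not dispute the numerical findings of FJK. The clipped link requires its own normalizing function $\phi$, which may be harder to evaluate than the original one.

The paths behind Lemma 1 are extremely unlikely under the sampler, so a sample variance will usually miss them. Our lower bounds concern the true variance, which is the criterion of FJK. They do not rule out weaker guarantees, such as the probabilistic efficiency of Bai et al. (2021).

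## References

Andradóttir S, Heyman DP, Ott TJ (1995) On the choice of alternative measures in importance sampling with Markov chains. *Oper. Res.* 43:509–519.

Bai Y, Huang Z, Lam H, Zhao D (2021) Over-conservativeness of variance-based efficiency criteria and probabilistic efficiency in rare-event simulation. arXiv:2110.12573.

Bucklew JA, Ney P, Sadowsky JS (1990) Monte Carlo simulation and large deviations theory for uniformly recurrent Markov chains. *J. Appl. Probab.* 27:44–59.

Chan HP, Lai TL (2007) Efficient importance sampling for Monte Carlo evaluation of exceedance probabilities. *Ann. Appl. Probab.* 17:440–473.

Dembo A, Zeitouni O (1998) *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Dupuis P, Johnson D (2017) Moderate deviations-based importance sampling for stochastic recursive equations. *Adv. Appl. Probab.* 49:981–1010.

Fuh CD, Hu I (2007) Estimation in hidden Markov models via efficient importance sampling. *Bernoulli* 13:492–513.

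Fuh CD, Jia Y, Kou S (2023) A general framework for importance sampling with Markov random walks. arXiv:2311.12330, revised version.

Glasserman P, Wang Y (1997) Counterexamples in importance sampling for large deviations probabilities. *Ann. Appl. Probab.* 7:731–746.

Ionides EL (2008) Truncated importance sampling. *J. Comput. Graph. Statist.* 17:295–311.

Juneja S, Shahabuddin P (2001) Fast simulation of Markov chains with small transition probabilities. *Management Sci.* 47:547–562.

Li M, Reimann H, Schorlepp T, Stadler G (2026) Beyond exponential tilting: Sharp asymptotics and improved importance sampling for rare events. arXiv:2610.27434.

Morse MR, Spiliopoulos K (2020) Importance sampling for slow-fast diffusions based on moderate deviations. arXiv:1805.10229.

Nummelin E (1984) *General Irreducible Markov Chains and Non-Negative Operators*. Cambridge University Press.

Rudin W (1991) *Functional Analysis*, 2nd ed. McGraw-Hill.

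---

# Electronic Companion

The positive constants $C$ and $c$ do not depend on $n$ and may change from line to line.

## EC.1. Verification of Regularity Conditions

**Proof of Proposition 1.**

(i) Since $\mathbb E_xX_1=-x/2$, the function $-x/3$ solves the Poisson equation. Also $\mathbb EX_0X_1=-v/2$, so $\sigma^2=\mathbb E(2X_1+X_0)^2/9=v/3$.

(ii) The stated $\lambda$ satisfies $2\lambda^2=m\lambda+1$. Hence
$$\mathbb E_x[e^{\alpha X_1}r(X_1,\alpha)]=\frac{e^{-\alpha x}+m}2+\frac1{2\lambda}=\lambda\, r(x,\alpha).$$
We check the assumptions of FJK in order.

- *Moments and growth (their EC.1).* We have $\psi=\theta x'$. With $\alpha=2\eta/3$, we have $k=\alpha x'$ and $\phi=\log\frac12(e^{-\alpha x}+m(\alpha))$. These functions and their parameter derivatives grow at most linearly, uniformly on compact parameter sets. For small $s\ge0$, $\mathbb Ee^{s|X_0|}\le e^{Cs}$, and so $\mathbb E_xe^{s|X_1|}\le e^{Cs(1+|x|)}$.
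- *Recurrence and minorization (their EC.2 and EC.3).* The bound $p(x,\cdot)\ge\mu/2$ gives irreducibility, aperiodicity, Harris recurrence, and minorization.
- *Existence (their EC.4 and EC.5).* The eigenfunction is positive, finite, and analytic. Part (i) gives the Poisson solution.
- *Eigenfunction bounds (their EC.6).* We have $r\ge1$, and $\mathbb Er(X_0,\alpha)^2$ is bounded near $\alpha=0$.

(iii) Let $u_n=\mathbb Ee^{\alpha S_n}$. A flip at step $n\ge2$ gives $S_n=S_{n-2}$. Thus
$$u_n=\tfrac m2u_{n-1}+\tfrac12u_{n-2},\qquad u_0=1,\quad u_1=m.$$
Since $1\le\lambda\le m$, induction gives $\lambda^n\le u_n\le m\lambda^n$. Moreover, $\log\lambda(\alpha)\sim\sigma^2\alpha^2/2$ as $\alpha\to0$. Convergence of moment generating functions gives the normal limit.

For moderate $\ell$, we obtain $\ell^{-2}\log\mathbb Ee^{s\ell\bar S_n}\to s^2/2$ for all real $s$. By the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6), $\bar S_n/\ell$ satisfies a large deviation principle with speed $\ell^2$ and rate $y^2/2$. This gives (1).

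(iv) The classical tilt has $L_n=e^{\theta_nS_n}\lambda(\theta_n)^{-n}r(X_n,\theta_n)/r(X_0,\theta_n)$. Since $r\ge1$ and $\mathbb E[L_n\mid X_0]=1$,
$$G_n=\mathbb E[\mathbf 1_{A_n}L_n^{-2}L_n]\le e^{-2\ell^2}\lambda(\theta_n)^{2n}\,\mathbb Er(X_0,\theta_n)^2=e^{-(1-o(1))\ell^2}.\qquad\square$$

The flip chain satisfies Assumption A with $h=1/2$ and $\varphi=\mu$. It satisfies Assumption B by part (i) and the bound on $u_n$.

## EC.2. Proofs

### EC.2.1. A lemma on small additive functionals

Fix a moderate sequence, and recall that $n\sigma^2\theta_n^2=\ell^2$. Call random variables $W_n$ *negligible* if $\log\mathbb Ee^{s|W_n|}=o(\ell^2)$ for every $s>0$. A sum of finitely many negligible sequences is negligible, by Hölder's inequality.

Call probabilities $z_n$ *superexponentially small* if $\ell^{-2}\log z_n\to-\infty$. If $W_n$ is negligible, Markov's inequality shows that $\mathbb P(|W_n|>\varepsilon\ell^2)$ is superexponentially small for every $\varepsilon>0$.

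**Lemma EC.1.** *Let Assumption A hold. Put $\xi_i=(X_{i-1},X_i,Y_i)$ and $W_{n,j}=\sum_{i\le j}f_n(\xi_i)$. Suppose that*

*(a) $\mathbb Ef_n(\xi_1)=o(\theta_n^2)$ and $\|f_n(\xi_1)\|_8=o(\theta_n)$;*

*(b) for every $s\ge1$ and $\varepsilon>0$, and all large $n$, we have $\mathbb Ee^{s|W_{n,j}|}\le e^{\varepsilon j}$ for $1\le j\le n$.*

*Then $W_{n,n}$ is negligible.*

*Proof.* The hypotheses are preserved by centering and by multiplication by a constant. Centering changes $W_{n,n}$ by $o(\ell^2)$. We may therefore assume $\mathbb Ef_n(\xi_1)=0$, and it suffices to prove $\log\mathbb Ee^{|W_{n,n}|/4}=o(\ell^2)$.

The regeneration times $T=T_0<T_1<\cdots$ divide the indices into an initial block $(0,T_0]$ and blocks $(T_{r-1},T_r]$, $r\ge1$. We use three standard facts about splitting (Nummelin 1984, Chapters 4 and 5).

- The excursions of the chain are i.i.d. Block $r\ge1$ depends only on one excursion, the first state of the next, and independent randomness for its increments. Hence the odd blocks are i.i.d., and so are the even blocks with $r\ge2$.
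- Each block $r\ge1$ has the law of the initial block under $\mathbb P_\varphi$. Since $\pi=\pi p\ge\pi(h)\varphi$, we have $\mathbb P_\varphi\le\mathbb P/\pi(h)$.
- The sum of $f_n$ over such a block has mean $\mathbb Ef_n(\xi_1)/\pi(h)=0$.

Let $Z_r$ be the sum over block $r$ if its length is at most $n$, and zero otherwise. Let $Z_r^*$ be the largest absolute partial sum among the first $n$ terms of that block. Then
$$|W_{n,n}|\le Z_0^*+\max_{1\le r\le n}Z_r^*+\max_{j\le n}\Big|\sum_{\substack{1\le r\le j\\ r\text{ odd}}}Z_r\Big|+\max_{j\le n}\Big|\sum_{\substack{1\le r\le j\\ r\text{ even}}}Z_r\Big|.\tag{2}$$
Apply Hölder's inequality with exponents $4,4,2$, and use (b) with a small $\varepsilon$. This gives
$$\mathbb E\big[(Z_0^*)^2e^{Z_0^*}\big]\le\sum_{j\le n}j^2\|f_n(\xi_1)\|_8^2\,\big(\mathbb Ee^{4|W_{n,j}|}\big)^{1/4}\,\mathbb P(T\ge j)^{1/2}=o(\theta_n^2).$$
The same estimate follows for $Z_1^*$. Since $e^z\le e+z^2e^z$ for $z\ge0$, the exponential of each of the first two terms in (2) has mean at most $e+o(\ell^2)$.

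The truncation of long blocks gives
$$|\mathbb EZ_1|\le C\|f_n(\xi_1)\|_2\sum_{i\ge1}\mathbb P\big(T\ge\max(i,n)\big)^{1/2}=o(\theta_n^2).$$
The inequality $e^z\le1+z+z^2e^{|z|}$ now yields $\mathbb Ee^{\pm Z_1}\le1+o(\theta_n^2)$. Apply Doob's $L^2$ inequality to the submartingale $\exp\{\frac12|\sum(Z_r-\mathbb EZ_r)|\}$, separately for odd and even $r$. It shows that the exponential of each of the last two terms in (2) has mean at most $8e^{o(\ell^2)}$. Hölder's inequality with four factors completes the proof. $\square$

### EC.2.2. Proof of Lemma 1

Fix a time $j$. Let $B$ be an event determined by the steps after time $j$, and put $L'=L_n/L_j$. Since $\mathbb E[L'\mid X_j]=1$, the Cauchy–Schwarz inequality gives
$$\mathbb E[\mathbf 1_B/L'\mid X_j]\ge\mathbb P(B\mid X_j)^2.\tag{3}$$

Consider paths whose first $N$ steps are flips and whose remaining steps are refreshes into $[1,\infty)$. They have $S_N=0$ and $S_n\ge n-N$, so they lie in $A_n$.

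Given $X_0=x$, the flips have probability $2^{-N}$ and give $L_N^{-1}=(4q(x)q(-x))^{-N/2}$. By (3), the remaining steps contribute at least $(\mu[1,\infty)/2)^{2(n-N)}=e^{-o(n)}$. Integrating over $x$ proves the lemma. $\square$

### EC.2.3. Proof of Theorem 1

Write the link as $\alpha x'$, where $\alpha=2\eta/3$. Then
$$t^2=\tfrac34nv\alpha^2,\qquad nK|\alpha|^\beta=(|t|/t_n^*)^\beta.\tag{4}$$

**Part (i).** We have $1/q(x)=1+m(\alpha)e^{\alpha x}\ge1+e^{\alpha x}$. Therefore
$$\big(16q(x)q(-x)\big)^{-1/2}\ge e^{J(\alpha x)}.$$
The function $J$ is even and increases on $[0,\infty)$. Lemma 1 thus gives, for every $s>0$,
$$G_n(t)\ge e^{NJ(s)-o(n)}\,\mu\big[s/|\alpha|,\infty\big).\tag{5}$$
By the definition of $K$, we can fix $s$ with
$$J(s)>\frac{Ks^\beta}{\beta(1+\varepsilon)^\beta}.\tag{6}$$
Now $\log\mu[y,\infty)\sim-y^\beta/\beta$ as $y\to\infty$. By (4), the logarithm of the last factor in (5) is at least $-(1+o(1))n$ times the right side of (6). This holds uniformly for $|t|\ge(1+\varepsilon)t_n^*$. Since $N\sim n$, part (i) follows.

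**Tilts below the threshold.** Define
$$\bar\phi_\alpha(x)=\log\tfrac12\big(e^{-\alpha x/2}+m(\alpha)e^{\alpha x/2}\big).$$
Since $\phi=\bar\phi_\alpha-\alpha x/2$, we have
$$L_n^{-1}=e^{-t\bar S_n+R_n},\qquad R_n=\frac\alpha2(X_n-X_0)+\sum_{i=0}^{n-1}\bar\phi_\alpha(X_i).\tag{7}$$
For small $\alpha$,
$$0\le\bar\phi_\alpha(x)\le\log m(\alpha)+\log\cosh\frac{\alpha x}2\le C\alpha^2(1+x^2).\tag{8}$$
As $\alpha\to0$, the ratio $\bar\phi_\alpha(x)/\alpha^2$ converges to $v/4+x^2/8$. By (8), the convergence also holds in $L^1(\mu)$. The limit has mean $3v/8$.

**Lemma EC.2.** *Let $t=t_n$.*

*(a) If $|t|\le(1-\varepsilon)t_n^*$ for some $\varepsilon\in(0,1)$, there is $\gamma>1$ such that $\mathbb Ee^{\gamma R_n}\le Ce^{Ct^2}$ for large $n$.*

*(b) If $\ell$ is moderate and $|t|\le\min(\ell,2t_n^*)$, then $\mathbb P(|R_n-t^2/2|>\varepsilon\ell^2)$ is superexponentially small for every $\varepsilon>0$.*

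*(c) If $t$ is bounded, then $R_n-t^2/2\to0$ in probability.*

*Proof.* In all three cases $\alpha\to0$.

(a) Choose $\gamma\in(1,2)$ and $c\in(0,0.4)$ with $(\gamma-1)/2+c\le\varepsilon K/\beta$. Then, for all real $s$,
$$\gamma\log\cosh(s/2)-\log2\le-c+(1+\varepsilon)K|s|^\beta/\beta.$$
Indeed, for $|s|\le1$ the left side is below $-0.4$. For $|s|\ge1$ it is at most $J(s)+(\gamma-1)|s|^\beta/2$.

With (4), this gives, for $j\le n$,
$$2^{-j}\cosh^{\gamma j}(\alpha x/2)\le e^{-cj}\exp\{(1-\varepsilon^2)|x|^\beta/\beta\}.$$
Use $e^y-1\le ye^y$ with $y=\gamma j\log\cosh(\alpha x/2)\le\gamma j\alpha^2x^2/8$. We obtain
$$\omega_j:=2^{-j}\int\cosh^{\gamma j}(\alpha x/2)\,\mu(\mathrm dx)\le2^{-j}+C\alpha^2je^{-cj}.$$
Hence $\sum_{j\le n}\omega_j\le1+C\alpha^2$.

The refreshes divide $X_0,\dots,X_{n-1}$ into runs on which $|X_i|$ is constant. Each sequence of run lengths has probability $2^{-(n-1)}$. Given the lengths, the initial values of the runs are independent with law $\mu$. Thus
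$$\mathbb E\prod_{i=0}^{n-1}\cosh^\gamma(\alpha X_i/2)=2U_n,\qquad\text{where } U_0=1,\quad U_i=\sum_{j=1}^i\omega_jU_{i-j}.$$
Induction gives $U_i\le(1+C\alpha^2)^i$ for $i\le n$. By (8), it follows that $\mathbb E\exp\{\gamma\sum_{i<n}\bar\phi_\alpha(X_i)\}\le2e^{Ct^2}$.

Every fixed exponential moment of $\alpha(X_n-X_0)$ tends to one. Hölder's inequality, with a slightly smaller $\gamma>1$, proves (a).

(b) Choose $\delta_n\to0$ such that $n\delta_n^\beta/(\ell^2+\log n)\to\infty$. By (4), $|\alpha|^{-\beta}\ge cn$. Hence
$$\mathbb P\Big(\max_{0\le i\le n}|\alpha X_i|>\delta_n\Big)\le Cn\,e^{-cn\delta_n^\beta},$$
which is superexponentially small. Outside this event,
$$R_n-\frac{t^2}2=\sum_{i=0}^{n-1}f_n(X_i)+O(\delta_n),\qquad f_n(x)=\bar\phi_\alpha(x)\mathbf 1_{\{|\alpha x|\le\delta_n\}}-\frac{3v\alpha^2}8.$$
Here $\sup|f_n|\to0$ and $\|f_n(X_0)\|_8=O(\alpha^2)$. Since $|\alpha|=o(\delta_n)$, dominated convergence gives $\mathbb Ef_n(X_0)=o(\alpha^2)$. Finally $|\alpha|\le\theta_n$, so Lemma EC.1 applies.

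(c) Here $n\alpha^2$ is bounded. The claim follows from (4), the $L^1$ convergence of $\bar\phi_\alpha/\alpha^2$, and the ergodic theorem. $\square$

**Part (ii).** For the upper bound on $\inf_tG_n(t)$, take $t=\min\{\ell,(1-\varepsilon)t_n^*\}$. By (7) and Hölder's inequality,
$$G_n(t)\le e^{-t\ell}\Big[e^{t^2/2+\varepsilon\ell^2}\mathbb P(A_n)+\|e^{R_n}\|_\gamma\,\mathbb P\big(R_n>t^2/2+\varepsilon\ell^2\big)^{1-1/\gamma}\Big].$$
The second term in brackets is superexponentially small, by Lemma EC.2(a) and (b). Use (1) and let $\varepsilon\downarrow0$. With $\bar w=\min(w,1)$, we get
$$\limsup_{n\to\infty}\ell^{-2}\log\inf_tG_n(t)\le-\tfrac12-\bar w+\tfrac12\bar w^2=-\tfrac12\big(2-(1-w)_+^2\big).$$

If $w\ge1$, the matching lower bound is $G_n\ge\mathbb P(A_n)^2$.

Suppose $w<1$, and take $\varepsilon\in(0,1)$ with $(1+\varepsilon)w<1$. Since $G_n(0)\le1$, part (i) lets us restrict attention to sequences with $|t|\le(1+\varepsilon)t_n^*$. These satisfy $|t|\le\ell$ for large $n$. By (1) and Lemma EC.2(b), the event
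$$\{\ell<\bar S_n<(1+\varepsilon)\ell,\ \ |R_n-t^2/2|\le\varepsilon\ell^2\}$$
has probability $e^{-(1+o(1))\ell^2/2}$. Restricting the expectation to this event gives
$$\log G_n(t)\ge-\ell^2/2-t\ell+t^2/2-2\varepsilon\ell^2-o(\ell^2).$$
The function $-t\ell+t^2/2$ decreases for $t\le\ell$. Substitute $t=(1+\varepsilon)t_n^*$ on the right and let $\varepsilon\downarrow0$ to obtain the matching bound.

**Part (iii).** Here $t_n^*\to t^*$, where $t^*=0$ for $\beta<2$ and $t^*=c_2$ for $\beta=2$.

If $t_n\to t$, then Proposition 1(iii) and Lemma EC.2(c) show that $\mathbf 1_{A_n}L_n^{-1}$ converges in distribution to $\mathbf 1_{\{\mathcal N>\ell\}}e^{-t\mathcal N+t^2/2}$, with $\mathcal N$ standard normal. This limit has mean $e^{t^2}\Phi(-\ell-t)$.

By part (i), a sequence of near-minimizers is bounded and has all its limit points in $[-t^*,t^*]$. A negative $t$ gives a larger limiting mean than $t=0$. Fatou's lemma now gives the lower bound.

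For the upper bound, $G_n(0)\to\Phi(-\ell)$. If $\beta=2$ and $0<t<c_2$, then $\mathbf 1_{A_n}L_n^{-1}\le e^{R_n}$, which is uniformly integrable by Lemma EC.2(a). Thus $G_n(t)\to e^{t^2}\Phi(-\ell-t)$. Continuity of this limit at $c_2$ completes the proof. $\square$

### EC.2.4. Proof of Corollary 1

Formulas (5), (7), and (8) hold for every law $\mu$ in Section 3.1. Choose $y_n\to\infty$ so slowly that $y_n\le\sqrt n$ and $\mu[y_n,\infty)\ge e^{-n}$. Since $J(6)>1$, inequality (5) shows that, for large $n$, $G_n(t)>1$ whenever $|\alpha|\ge6/y_n$.

Take the moderate sequence $\ell=\sigma\sqrt{n/y_n}$. The remaining parameters satisfy $|t|=o(\ell)$ uniformly. Consider the event
$$\{\ell<\bar S_n<2\ell,\ \ |X_0|+|X_n|\le\ell\sqrt n\}.$$
Its second condition fails with probability at most $Ce^{-c\ell\sqrt n}$, so the event has probability $e^{-(1+o(1))\ell^2/2}$. On it, (7) and $\bar\phi_\alpha\ge0$ give $L_n^{-1}\ge e^{-o(\ell^2)}$. This proves the lower bound. The choice $t=0$ gives the upper bound. $\square$

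### EC.2.5. Proof of Theorem 3

We prove Theorem 3 before Theorem 2, whose proof uses it. Write $\theta=\theta_n$. The link is $\theta\tilde k_n$, where $\tilde k_n$ is $\tilde k$ in case (i) and its clipped version in case (ii). Define the following functions of $\xi_1$:
$$u=Y_1-\mathbb E[Y_1\mid X_0,X_1],\qquad d=\tilde k-g(X_0),\qquad d_n=\tilde k_n-\mathbb E[\tilde k_n\mid X_0],$$
$$\bar\psi=\log\mathbb E[e^{\theta u}\mid X_0,X_1],\qquad \bar\phi=\log\mathbb E[e^{\theta d_n}\mid X_0].$$
The Poisson equation gives $\mathbb E[d\mid X_0]=0$. Also $u+d=Y_1+g(X_1)-g(X_0)$, so $\sigma^2=\mathbb Eu^2+\mathbb Ed^2$.

The remainder $\Delta_n=\log L_n-\theta S_n+\ell^2/2$ therefore equals
$$\theta\big(g(X_n)-g(X_0)\big)+\sum_{i\le n}\theta(d_n-d)(\xi_i)-\sum_{i\le n}\Big(\bar\psi(\xi_i)-\frac{\theta^2}2\mathbb Eu^2\Big)-\sum_{i\le n}\Big(\bar\phi(\xi_i)-\frac{\theta^2}2\mathbb Ed^2\Big).$$
The first term is negligible because $g(X_0)$ has an exponential moment. We apply Lemma EC.1 to each of the three sums.

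*Condition (a).* The variables $|u|$, $|d|$, and $\sup_n|d_n|\le|\tilde k|+\mathbb E[|\tilde k|\mid X_0]$ have exponential moments near zero. Moreover, $d_n\to d$ almost surely. The first summand thus has mean zero and $L^8$ norm $o(\theta)$.

Next,
$$0\le\bar\psi\le\theta^2\,\mathbb E[u^2e^{\theta|u|}\mid X_0,X_1],$$
and the analogous bound holds for $\bar\phi$. Dominated convergence gives
$$\bar\psi/\theta^2\to\tfrac12\mathbb E[u^2\mid X_0,X_1],\qquad \bar\phi/\theta^2\to\tfrac12\mathbb E[d^2\mid X_0]\qquad\text{in }L^8.$$
This proves (a) for the other two sums.

*Condition (b) in case (i).* Here $d_n=d$, and the constants of order $\theta^2$ do not affect (b). For $s\ge1$ and $j\le n$, stationarity and three applications of Jensen's inequality give
$$\mathbb E\exp\Big\{s\sum_{i\le j}\bar\psi(\xi_i)\Big\}\le\mathbb Ee^{sj\bar\psi}\le\mathbb Ee^{sj\theta|u|}\le\big(\mathbb Ee^{sn\theta|u|}\big)^{j/n}.$$
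The moment hypothesis implies $\mathbb Ee^{c|u|^\beta}<\infty$ for some $c>0$. By Young's inequality,
$$\log\mathbb Ee^{sn\theta|u|}\le C+C(n\theta)^{\beta/(\beta-1)}=C+Cn\,(n\theta^\beta)^{1/(\beta-1)}.$$
This is $o(n)$, because $\ell=o(n^{1/2-1/\beta})$ means $n\theta^\beta\to0$. The same argument applies to $\bar\phi$, with $d$ in place of $u$.

*Condition (b) in case (ii).* Here $|\theta d_n|\le2\sqrt\theta$ and $0\le\bar\phi\le2\sqrt\theta$. Writing $X$ for the whole chain, we have
$$\sum_{i\le j}d(\xi_i)=\mathbb E[S_j\mid X]+g(X_j)-g(X_0),\qquad \sum_{i\le j}u(\xi_i)=S_j-\mathbb E[S_j\mid X].$$
Let $V_j$ denote either sum. Assumption B and the inequalities of Jensen and Hölder give $\mathbb Ee^{c|V_j|}\le e^{Cj}$ for some $c>0$. Hence $\mathbb Ee^{s\theta|V_j|}\le e^{Cjs\theta/c}$ once $s\theta\le c$. Conditional independence of the increments also gives
$$\exp\Big\{s\sum_{i\le j}\bar\psi(\xi_i)\Big\}\le\mathbb E\Big[\exp\Big\{s\theta\sum_{i\le j}u(\xi_i)\Big\}\Bigm|X\Big].$$
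These bounds prove (b) for all three sums.

Thus $\Delta_n$ is negligible in both cases. On $A_n$ we have $\log L_n\ge\ell^2/2+\Delta_n$. For $\varepsilon\in(0,1)$, it follows that
$$\mathbf 1_{A_n}L_n^{-1}\le L_n^{1-\varepsilon}\,e^{-(2-\varepsilon)\ell^2/2}\,e^{2|\Delta_n|}.$$
Since $\mathbb EL_n=1$, Hölder's inequality gives $G_n\le e^{-(1-\varepsilon/2)\ell^2+o(\ell^2)}$. Let $\varepsilon\downarrow0$. $\square$

### EC.2.6. Proof of Theorem 2

We first show that an efficient link must agree with the Poisson link to first order. This is a moderate deviation counterpart, for the flip chain, of the uniqueness theorem of Bucklew, Ney, and Sadowsky (1990). For a function $k(x,x')$, write $\hat k(x,x')=k(x,x')-k(x,-x)$.

**Lemma EC.3.** *If links $k_n(x,x')$ are logarithmically efficient for the flip chain along a moderate sequence, then*
$$\hat k_n(x,x')/\theta_n\to\tfrac23(x+x')\quad\text{in }\mu\otimes\mu\text{-probability}.$$

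*Proof.* Let $\rho_n(x,x')$ be the sampler's one-step density with respect to $p$. Mark the corresponding quantities for the clipped link with a star. Hölder's inequality gives
$$\mathbb P(A_n)\le\big(\mathbb E[L_n^{1/4}(L_n^*)^{3/4}]\big)^{1/2}\,G_n^{1/8}\,(G_n^*)^{3/8}.$$
By (1), the hypothesis, and Theorem 3(ii),
$$\mathbb E[L_n^{1/4}(L_n^*)^{3/4}]\ge e^{-o(\ell^2)}.\tag{9}$$

Put $\chi_n(x)=\mathbb E_x\sqrt{\rho_n\rho_n^*}\in(0,1]$. Under the clipped sampler, $(L_n/L_n^*)^{1/2}/\prod_{i<n}\chi_n(X_i)$ has mean one. By the Cauchy–Schwarz inequality, the left side of (9) is at most $(\mathbb E^*\prod_{i<n}\chi_n(X_i))^{1/2}$.

We have $|\log\rho_n^*|\le2\sqrt{\theta_n}$, so the clipped kernel dominates $\mu/4$ for large $n$. Successive conditioning gives
$$\mathbb E^*\prod_{i=0}^{n-1}\chi_n(X_i)\le\Big(1-\tfrac14\int(1-\chi_n)\,\mathrm d\mu\Big)^{n-1}.$$
Comparison with (9) yields
$$\mathbb E\big(\sqrt{\rho_n}-\sqrt{\rho_n^*}\big)^2=2\int(1-\chi_n)\,\mathrm d\mu=o(\theta_n^2).$$
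Since $\rho_n^*\to1$ uniformly, $(\log\rho_n-\log\rho_n^*)/\theta_n\to0$ in probability under the law of $(X_0,X_1)$. That law is an equal mixture of $\mu\otimes\mu$ and the law of $(X_0,-X_0)$, so the convergence holds under each.

Subtract the value at $(x,-x)$ from the value at $(x,x')$. The normalizing functions cancel, leaving $(\hat k_n-\hat k_n^*)/\theta_n\to0$. Finally, $\hat k_n^*/\theta_n\to\frac23(x+x')$ pointwise. $\square$

Now suppose that a sequence of links $k_n$ in the span of $b_1,\dots,b_M$ is logarithmically efficient. Let $\mathcal V$ be the span of $\hat b_1,\dots,\hat b_M$ and $x+x'$, modulo $\mu\otimes\mu$-null sets.

A finite-dimensional real vector space has only one Hausdorff vector topology (Rudin 1991, Theorem 1.21). Convergence in probability on $\mathcal V$ is therefore convergence of coordinates. With $\alpha_n=2\theta_n/3$, Lemma EC.3 gives
$$\hat k_n(x,x')=\alpha_n\big(x+x'+e_n(x,x')\big),$$
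where the coordinates of $e_n\in\mathcal V$ tend to zero.

Put $\bar e_n(x)=\int e_n(x,x')\mu(\mathrm dx')$ and $F_n(x)=x+\bar e_n(x)$. By Jensen's inequality, for almost every $x$,
$$\frac1{q(x)}=1+\int e^{\hat k_n(x,x')}\mu(\mathrm dx')\ge1+e^{\alpha_nF_n(x)}.\tag{10}$$

**Case (i).** Linear growth gives $|\bar e_n(x)|\le o(1)(1+|x|)$, uniformly in $x$. Choose $\varepsilon>0$ with $\ell\ge(1+\varepsilon)t_n^*$ for large $n$, and take $s$ as in (6).

On the interval $s\le\alpha_nx\le2s$, we have $\alpha_n\bar e_n(\pm x)\to0$ uniformly. Lemma 1 and (10) give
$$G_n\ge e^{NJ(s)-o(n)}\,\mu[s/\alpha_n,\,2s/\alpha_n].$$
Also $\log\mu[y,2y]\sim-y^\beta/\beta$, and $nK\alpha_n^\beta\ge(1+\varepsilon)^\beta$ by (4) with $t=\ell$. Thus (6) yields $G_n\ge e^{cn}$, which contradicts efficiency.

**Case (ii).** Efficiency implies $G_n<\infty$ for large $n$. Lemma 1 and (10) then give $\int e^{N\alpha_nF_n/2}\,\mathrm d\mu<\infty$. Since $N\alpha_n\to\infty$,
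$$\int e^{2F_n}\,\mathrm d\mu<\infty\quad\text{for large }n.\tag{11}$$

Next consider paths that refresh at step one, flip at step two, and refresh into $[1,\infty)$ afterwards. They have $S_2=0$ and lie in $A_n$ for large $n$. The first step has weight $1/\rho_n\ge\frac12e^{-\hat k_n}$. By (3), the later steps contribute at least a positive amount that does not depend on $(X_0,X_1)$. Hence $\iint e^{-\hat k_n}\,\mathrm d\mu\,\mathrm d\mu<\infty$, and Jensen's inequality gives
$$\int e^{-\alpha_nF_n}\,\mathrm d\mu<\infty.\tag{12}$$

Let $\mathcal E$ be the vector space of functions $f$ with $\int e^{\delta|f|}\,\mathrm d\mu<\infty$ for some $\delta>0$. By (11) and (12), $F_n\in\mathcal E$ for large $n$, and hence $\bar e_n\in\mathcal E$.

The functions $\bar e_n$ tend to zero in a fixed finite-dimensional space, namely the image of $\mathcal V$ under integration in $x'$. Their coordinates in a basis of the intersection of that space with $\mathcal E$ therefore tend to zero. Hölder's inequality gives $\int e^{2|\bar e_n|}\,\mathrm d\mu<\infty$ for large $n$. With (11), this implies
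$$\int e^x\mu(\mathrm dx)\le\Big(\int e^{2F_n}\,\mathrm d\mu\Big)^{1/2}\Big(\int e^{-2\bar e_n}\,\mathrm d\mu\Big)^{1/2}<\infty.$$
The left side is infinite for the Laplace density $\frac12e^{-|x|}$, which is a contradiction. $\square$
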